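# Personalization without Requests: Broadcasting Stored Models in Online Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online federated learning, a server can keep past versions of the shared model so that each client may ensemble those that suit its data. If clients request their own selections, the downlink grows with the number of clients, and the requests depend on private data. This paper asks whether requests are needed at all. Suppose the server stores $D$ models, each client caches $M$ of them with $2\le M\le D/\ln D$, and there are $T$ time steps. A client that may request $B$ downloads is shown to have minimax regret $\Theta(\min\{T,\sqrt{DT/M}+DT/B\})$ for convex losses and $\Theta(\min\{T,D/M+DT/B\})$ for the squared loss. A new algorithm gives every client the same regret from a single randomized broadcast of $O(B\ln D)$ models, scheduled without looking at any data. Randomization is necessary: under the best deterministic broadcast, the term $DT/B$ becomes $\Theta(D^2T/(MB))$.

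## 1 Introduction

Clients that predict on non-stationary streams may be served better by an earlier version of a federated model than by the latest one. The Fed-POE algorithm of Ghari and Shen [1] is built on this observation. Its server saves $D$ iterates of the federated model. At every time step, each of $N$ clients samples up to $M$ of them according to its own weights, downloads them, and ensembles them with its local model and the current federated model.

The efficiency analysis in [1] covers memory and computation, but not delivery. Over $T$ steps the server may answer $NMT$ requests. Each request is also a sample from weights fitted to one client's data.

There is a cheaper way to deliver models. The server already sends the current model to everyone. It could occasionally resend stored models too, on a schedule that ignores the clients, and let each client decide what to keep. This looks much weaker than downloading on demand, because a client must wait for the model it wants and most transmissions are of little use to it. *How much regret does a client pay for giving up its requests?*

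This paper shows that it pays almost nothing, provided that the schedule is randomized. The contributions are as follows.

- The minimax regret with $B$ on-demand downloads is determined up to constant factors.
- The proposed Fed-Carousel algorithm attains this regret for every client from one data-independent broadcast with $O(B\ln D)$ transmissions. Two cache slots suffice.
- The minimax regret under deterministic broadcast is also determined up to constant factors. Its delivery term is larger by a factor of $D/M$.
- In the setting of Fed-POE, every client achieves regret $O(\sqrt{DT/M})$ from $O(\sqrt{DMT}\ln D)$ transmissions of stored models in total, for any number of clients.

## 2 Related Works

**Model Selection with Limited Advice.** Federated model selection under memory limits is studied in [1, 2], where clients choose the models they receive. If delivery is free, a client faces prediction with limited advice. Seldin et al. [3] bound the minimax regret of that problem between $\Omega(\sqrt{DT/M})$ and $O(\sqrt{DT\ln D/M})$. For exp-concave losses, Saad and Blanchard [4] obtain $O((D/M)\ln D)$ and $\Omega(D/M)$. They center loss estimates at a sampled expert and cancel the resulting variance with the gain from combining two independent samples. Both ideas are used here, and related cancellations appear in [5, 6]. These algorithms may call on new experts in every round.

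**Online Learning with Limited Switching.** With one cache slot, downloading on demand is a bandit problem with limited switching, whose regret is $\widetilde\Theta(T\sqrt{D/B})$ [7, 8]. The closest earlier work is that of Shi, Lin and Jiao [9]. They show that holding two or more arms brings regret plus switching cost down to $O(\sqrt T)$. The ideas of rotating other arms past a primary arm and of shifting weight within the held set come from their work. Their learner chooses which arms to load and when. To the author's knowledge, neither the optimal dependence on $(D,M,B)$ nor the regret under a data-independent schedule was known.

**Small Pools and Streams.** Memory-bounded experts [10] and limited subscriptions [11] also involve small pools, but there the losses of all experts are visible. Multi-pass streaming bandits [12] have stochastic rewards and a learner that advances the stream at will. Cyclic broadcast to caching clients is a classical architecture in data management [13], where the objective is access latency.

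## 3 Preliminaries

This section defines the delivery problem and gives a lower bound that holds even when requests are allowed.

### 3.1 Online Prediction with Stored Models

Fix a client and omit its index. At time $t\in[T]$, stored model $j\in[D]$ has output $z_{j,t}$ on the client's sample and loss $\ell_{j,t}=\mathcal L(z_{j,t},y_t)$. The client has $M$ cache slots, initially empty. Each time step has three stages.

1. The server transmits some stored models. The client writes each into a slot or ignores it.
2. The client observes $z_{j,t}$ for the cached models and predicts $\hat y_t$.
3. The label $y_t$ is revealed.

Models are black boxes. The client learns about a model only by evaluating it on the current sample while it is cached, but it may keep scalar statistics for all models. The personalized regret is

$$R_T=\mathbb E\sum_{t=1}^T\mathcal L(\hat y_t,y_t)-\min_{j\in[D]}\sum_{t=1}^T\ell_{j,t}.$$

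A scheme has *budget* $B$ if it makes at most $B$ transmissions. In an *on-demand* scheme the client chooses them adaptively. In a *broadcast* scheme the server draws them independently of all data, and the same transmissions serve all clients.

A second parameter measures how predictable a scheme is. Its *timetable* is the set of pairs $(j,t)$ such that it may transmit model $j$ at time $t$. Let $S$ be an upper bound on the size of this set. Then $S=DT$ imposes no restriction, while a deterministic broadcast has $S=B$.

The following assumptions are used, the third only where stated.

**A1.** The loss takes values in $[0,1]$ and is convex in the prediction. Convexity in the model parameters is not required.

**A2.** Outputs and labels are fixed before the scheme draws its random numbers. They may depend on the scheme and its timetable.

**A3.** For some $\alpha\in(0,1]$, the function $\exp(-\alpha\mathcal L(\cdot,y))$ is concave for every $y$.

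The squared loss on $[0,1]$ satisfies A3 with $\alpha=1/2$.

### 3.2 Limits of Model Delivery

**Theorem 1.** *Let $M\le D/2$. For every on-demand scheme with budget $B$ and timetable size at most $S$, there are outputs and labels in $[0,1]$, satisfying A2, on which the squared-loss regret obeys*

$$R_T\ge2^{-11}\min\Big\{T,\ \max\Big\{\frac{DT}B,\frac{D^2T}{MS}\Big\}\Big\}.\tag{1}$$

*For the absolute loss, the same holds with $\sqrt{DT/M}$ included in the maximum.*

Appendix A contains the proof. The bound covers broadcast schemes, since an on-demand client can simulate the server's coins.

The first term is the time during which a model can stay out of the cache. The second term is the price of predictability. A model may be useful only long after each of its possible transmissions. Testing it then occupies a slot for the whole wait, so few models can be tested.

## 4 Personalized Federated Learning by Broadcast

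This section presents Fed-Carousel and compares its regret with Theorem 1.

### 4.1 Broadcast Schedule and Model Weights

Let $m=M-1$, and choose positive integers $r$ and $\tau$ with $mr\le D$. Partition the models into $mr$ nonempty *groups* $G_b$ of size at most $k=\lceil D/(mr)\rceil$. Arrange the groups into $r$ *batches* of $m$ groups each. Divide time into *windows* of $\tau$ steps and *cycles* of $r$ windows.

For each cycle, the server draws an independent uniform shift $\sigma\in\mathbb Z_r$. At the start of window $w$ of that cycle, it transmits batch $w+\sigma \bmod r$. Thus every model is sent once per cycle, in a uniformly random window.

Each client keeps a vector $\hat L\in\mathbb R^D$ of loss estimates. For a learning rate $\eta$, define

$$F_b(\hat L)=\min_{u\in\Delta(G_b)}\sum_{j\in G_b}\Big(u_j\hat L_j-\frac{2\sqrt k}{\eta}\sqrt{u_j}\Big),\qquad v_b=\frac{e^{-\eta F_b(\hat L)}}{\sum_{b'}e^{-\eta F_{b'}(\hat L)}},\tag{2}$$

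where $\Delta(G_b)$ is the simplex on $G_b$. Write $u_j$ for the coordinates of the minimizers. For $j\in G_b$, set

$$p_j=v_bu_j,\qquad q_j=\frac12\Big(u_j+\frac{\sqrt{u_j}}{\sum_{l\in G_b}\sqrt{u_l}}\Big).\tag{3}$$

The distribution $p$ on $[D]$ selects models for prediction. The vector $q$ is a distribution on each group and selects models for testing. This construction uses the square-root regularizer of [14] within groups and exponential weights across groups. The opposite nesting appears in [15].

### 4.2 Model Selection and Ensemble Learning

The client works in episodes of random length. One slot holds an *anchor* model, and the other $m$ slots are spare. To "store" a model means to write it into a spare slot when it is broadcast.

---

**Algorithm 1: Fed-Carousel at a client**

**Input:** $r$, $\tau$ and $0<\lambda\le1/\tau$. Set $\eta=\lambda/(1152r)$, $\hat L=0$, $a_0=2$, and $a_c=4$ for $c\ge1$.

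During the initial cycle, predict arbitrarily and store an anchor $I\sim p$. Then repeat the following episode, numbering its cycles from $0$.

1. **Draw** independently a partner $J\sim p$, one representative of each group according to $q$, and an integer $\nu\ge0$ with $\Pr(\nu=c)=2^{-c-1}$.
2. **Fetch** (cycle $0$, if $\nu\ge1$). Predict with $I$ and store $J$.
3. **Ensemble** (cycles $1,\dots,\nu-1$). Predict with a weighted average of the outputs of $I$ and $J$. Each weight is proportional to $\exp(-\lambda\cdot\text{its loss so far in the current window})$.
4. **Test** (cycle $\nu$). Predict with $I$. In each window $W$, store the $m$ representatives of the transmitted batch. For each such representative $j$, set
$$g_j=\frac{a_\nu r}{q_j}\sum_{t\in W}(\ell_{j,t}-\ell_{I,t}).\tag{4}$$
At the end of the cycle, set $g_j=0$ for all non-representatives, add $g$ to $\hat L$, and recompute $p$ and $q$.
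5. **Hand over** (cycle $\nu+1$). Predict with $I$. Draw $I'$ from the new $p$ and store it. It becomes the anchor when the cycle ends.

---

The random episode length resolves a conflict caused by broadcasting. With two slots, a cycle reserved for fetching a model is unavailable for testing. If such cycles were predictable, a good model could hide in them. Under the geometric law, the probability that cycle $c$ belongs to the episode is exactly $a_c$ times the probability that it is the test cycle. One test therefore estimates the expected loss differences of the whole episode, including all of its waiting time.

**Theorem 2.** *Let $M\ge2$ and $(M-1)r\le D$. Under A1 and A2, every client running Algorithm 1 satisfies*

$$R_T\le\frac{1153}{\lambda}\Big(\frac{8D}M+r\ln D\Big)+\frac{\lambda T}8.\tag{5}$$

*If A3 also holds and $\lambda\le\alpha$, the last term can be removed.*

Appendix B contains the proof. The constants are not optimized.

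### 4.3 Regret and Number of Transmissions

When $r=1$, the client stores at most $m$ models per cycle and knows in advance which ones. Algorithm 1 can then also be run on demand, with only those models transmitted.

**Theorem 3.** *Let $D\ge8$, $2\le M\le D/\ln D$ and $D\le B\le S\le DT$. Under A1 and A2, Algorithm 1 can be tuned to have budget $B$, timetable size at most $S$, and regret $O(\sqrt{DT/M}+\Lambda)$, where*

$$\Lambda=\frac{DT}{B}+\frac{D^2T}{MS}\quad\text{on demand},\qquad\Lambda=\frac{DT\ln D}{B}+\frac{D^2T}{MS}\quad\text{by broadcast}.\tag{6}$$

*Under A1–A3, it can be tuned to have regret $O(D/(\alpha M)+\Lambda)$. When $S=B$, the broadcast is deterministic.*

Appendix C contains the proof. By Theorem 1, the on-demand bound is optimal up to constants for all such $B$ and $S$. So is the broadcast bound whenever $S\le BD/(M\ln D)$, which includes deterministic broadcast. Table 1 lists the main cases.

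**Table 1.** Minimax regret in the range of Theorem 3. All entries are capped at $T$.

| Delivery | Convex losses | Squared loss |
|---|---|---|
| On demand, $B$ per client | $\Theta\big(\sqrt{DT/M}+\frac{DT}B\big)$ | $\Theta\big(\frac DM+\frac{DT}B\big)$ |
| Randomized broadcast, $B$ in total | $O\big(\sqrt{DT/M}+\frac{DT\ln D}B\big)$ | $O\big(\frac DM+\frac{DT\ln D}B\big)$ |
| Deterministic broadcast, $B$ in total | $\Theta\big(\sqrt{DT/M}+\frac{D^2T}{MB}\big)$ | $\Theta\big(\frac{D^2T}{MB}\big)$ |

For $D/\ln D<M\le D/2$, leaving some slots unused loses at most a further $O(\ln D)$ factor. For $B<D$, Theorem 1 gives linear regret.

**Comparison with Switching Costs.** Suppose each download costs $\beta\ge0$, as in the model of [9]. For $T\ge(\beta+1)D$ and $D,M$ as in Theorem 3, the minimax value of regret plus download cost is $\Theta(\sqrt{(\beta+1/M)DT})$; see Appendix C. This supplies the optimal dependence on $D$, $M$ and $\beta$ for the $O(\sqrt T)$ rate of [9].

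**Comparison with Fed-POE.** In [1], model $j$ is the federated iterate $\theta_{t_j}$ saved at a prescribed time $t_j$. To accommodate models that do not exist yet, define

$$z_{j,t}=f(x_t;\theta_{\min\{t,t_j\}}).\tag{7}$$

This predictor follows federated training until time $t_j$ and then stops. Competing with all $D$ such predictors means competing with the client's best saved stopping time in hindsight. Let each client combine the prediction of Algorithm 1, its local model and the current federated model by exponential weights.

**Theorem 4.** *Assume A1, fix the clients' data streams in advance, and train the local and federated models as in [1]. Let $D\ge8$, $2\le M\le D/\ln D$ and $T\ge D/M$. With $\lceil\sqrt{DMT}\ln D\rceil$ broadcast transmissions of stored models, every client has expected regret $O(\sqrt{DT/M})$ against its local model, the federated model and every predictor in (7). Against a stored model applied from time $1$, the bound increases by at most $U=\max_jt_j$.*

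Appendix D contains the proof. Averaging over clients gives the same bound on global regret. The bound stated in [1], once tuned, is $O(\sqrt{DT\ln D}+U)$ and uses up to $NMT$ downloads. Neither count includes the transmissions of $\theta_t$, which both methods share.

**Efficiency of Fed-Carousel.** A client evaluates at most $M$ stored models per step and keeps $O(D)$ scalars. Once per episode it solves one scalar equation per group to compute (2). It sends no messages about model selection, so the server learns nothing beyond what federated training already reveals.

## 5 Conclusions

Personalized selection among stored models does not require personalized delivery. One randomized broadcast gives every client the regret it could obtain by controlling the server alone, at the price of a factor $O(\ln D)$ in transmissions. For a deterministic broadcast, the price is a factor $\Theta(D/M)$. Whether the logarithm is necessary remains open. The results are theoretical and concern expected regret on streams fixed in advance. The lower bounds treat stored models as arbitrary black boxes, so schemes that exploit similarity between checkpoints might do better.

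## A Proof of Theorem 1

Throughout, the labels are independent uniform bits. A lower bound averaged over random instances implies the same bound for some fixed instance.

**A planted model.** In the *null instance*, every model always outputs $1/2$. Write $\Pr_0$ for probabilities in this instance. Given a model $j$ and a set $A\subseteq[T]$, the *planted instance* differs only in that $z_{j,t}=y_t$ for $t\in A$. Say that $(j,A)$ is *hit* if $j$ is cached at some time in $A$, and *missed* otherwise. With the same labels and coins, the two runs agree until the first hit. Hence the probability of a miss is the same in both.

Consider the planted instance with the squared loss. Unless $t\in A$ and $j$ is cached, the prediction is independent of $y_t$ and has expected loss at least $1/4$. Model $j$ has loss $0$ on $A$ and $1/4$ elsewhere. Therefore the average regret is at least

$$\tfrac14\,|A|\,\Pr\nolimits_0\big((j,A)\text{ is missed}\big).\tag{8}$$

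For the absolute loss, the same holds with $1/2$ in place of $1/4$.

In the next two steps, a length $w\in[T]$ is chosen, and $E_1,\dots,E_n$ are $n=\lfloor T/w\rfloor$ disjoint time intervals of that length. Note that $nw\ge T/2$.

**The budget term.** Take $w=\max\{1,\lfloor\min\{T,DT/(8B)\}\rfloor\}$. If $w=1$, at most $nM\le nD/2$ pairs $(j,E_s)$ are hit. If $w\ge2$, then $n\ge T/(2w)\ge4B/D$. A model hit in $E_s$ is either cached at its first step or transmitted during it. So the expected number of hit pairs is at most $nM+B\le3nD/4$.

In both cases some pair is missed with probability at least $1/4$. By (8), the regret is at least

$$\frac w{16}\ge\frac1{32}\min\Big\{T,\frac{DT}{8B}\Big\}.\tag{9}$$

This step only requires $B$ to bound the expected number of transmissions in the null instance.

**The timetable term.** Take

$$d=\Big\lfloor\frac{DT}{16S}\Big\rfloor,\qquad w=\min\Big\{T,\Big\lceil\frac{(d+1)D}{8M}\Big\rceil\Big\}.$$

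Call $(j,t)$ *stale* if the timetable contains no $(j,t')$ with $t-d<t'\le t$. At most $Sd\le DT/16\le nwD/8$ pairs are not stale. Let $A_{j,s}$ be the set of times $t\in E_s$ for which $(j,t)$ is stale. These sets depend only on the timetable.

If $j$ is cached at a stale time $t$, it has been cached at all $d+1$ steps from $t-d$ to $t$. For $t\in E_s$, these steps lie in a fixed interval of length $w+d$. Hence, for each $s$, the number of models $j$ for which $(j,A_{j,s})$ is hit is at most

$$\frac{M(w+d)}{d+1}=M+\frac{M(w-1)}{d+1}\le\frac D2+\frac D8.$$

On every run, therefore,

$$\sum_{j,s}|A_{j,s}|\,\mathbf 1\{(j,A_{j,s})\text{ is missed}\}\ge nwD\Big(1-\frac18-\frac58\Big)=\frac{nwD}4.$$

One of the $nD$ summands has expectation at least $w/4$ under $\Pr_0$. Since $d+1\ge DT/(16S)$, (8) gives regret at least

$$\frac w{16}\ge\frac1{16}\min\Big\{T,\frac{D^2T}{128MS}\Big\}.$$

Together with (9), this proves (1) for both losses.

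**The statistical term.** This step is the standard argument of [16, 3]. Use the absolute loss, and let each $z_{j,t}$ be $y_t$ flipped independently with probability $1/2$. Call this law $\mathbb P_*$. Under $\mathbb P_j$, the flip probability of model $j$ is instead $1/2-\varepsilon$, where $\varepsilon=\frac18\min\{1,\sqrt{D/(MT)}\}$. Let $N_j$ count the steps at which $j$ is cached.

Under $\mathbb P_j$, the client's conditional expected loss is at least $1/2$ when $j$ is not cached and at least $1/2-\varepsilon$ when it is. Its average regret is thus at least $\varepsilon(T-\mathbb E_jN_j)$.

By the chain rule, the relative entropy between the laws of the client's history under $\mathbb P_*$ and $\mathbb P_j$ is $-\frac12\ln(1-4\varepsilon^2)\,\mathbb E_*N_j\le4\varepsilon^2\mathbb E_*N_j$. Pinsker's inequality gives $\mathbb E_jN_j\le\mathbb E_*N_j+T\varepsilon\sqrt{2\mathbb E_*N_j}$. Using $\sum_jN_j\le MT$ and Jensen's inequality,

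$$\frac1D\sum_j\mathbb E_jN_j\le\frac{MT}D+T\varepsilon\sqrt{\frac{2MT}D}\le\frac{3T}4.$$

For some $j$, the regret is at least $\varepsilon T/4=\frac1{32}\min\{T,\sqrt{DT/M}\}$. ∎

## B Proof of Theorem 2

Lemma 1 bounds the cost of updating the weights. Lemma 2 bounds the gain from ensembling two models. The remaining steps show that this gain pays for that cost.

Define $\Phi(\hat L)=-\frac1\eta\ln\sum_be^{-\eta F_b(\hat L)}$ and $H=2k+\ln(mr)$. For $j\in G_b$, we have $\Phi(\hat L)\le F_b(\hat L)\le\hat L_j$. Also $F_b(0)\ge-2k/\eta$, so $\Phi(0)\ge-H/\eta$. Thus

$$\Phi(\hat L)-\Phi(0)\le\hat L_j+H/\eta\qquad\text{for all }j.\tag{10}$$

**Lemma 1.** *Let $p$ and $q$ be computed at $\hat L$. Suppose $g$ has at most one nonzero coordinate in each group, and $\eta q_j|g_j|\le1/32$ for all $j$. Then $p(\hat L+g)\le\sqrt2\,p$ coordinatewise, and*

$$\langle p,g\rangle\le\Phi(\hat L+g)-\Phi(\hat L)+4\eta\sum_jp_jq_jg_j^2.\tag{11}$$

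*Proof.* Consider the path $\hat L+sg$ for $s\in[0,1]$. Primes denote derivatives in $s$, and weights without an argument are taken at $s=0$. Since $\sum_{l\in G_b}\sqrt{u_l}\le\sqrt k$, definition (3) gives

$$u_j+\sqrt{u_j/k}\le2q_j.\tag{12}$$

Put $\gamma=\eta/\sqrt k$. Fix a group $G_b$, and let $j$ be its only coordinate at which $g$ may be nonzero. The minimizer in (2) has positive coordinates and satisfies $u_l(s)^{-1/2}=\gamma(\hat L_l+sg_l-\mu(s))$. The multiplier $\mu(s)$ is smooth by the implicit function theorem. Differentiating and using $\sum_lu_l'(s)=0$ gives

$$\big(u_l(s)^{-1/2}\big)'=\gamma g_j\big(\mathbf 1_{l=j}-\omega(s)\big),\qquad\omega(s)=\frac{u_j(s)^{3/2}}{\sum_{l\in G_b}u_l(s)^{3/2}}\in(0,1].\tag{13}$$

By (12), $\gamma\sqrt{u_j}|g_j|\le1/16$. Hence (13) implies $\sqrt{u_j(s)}\le\frac{16}{15}\sqrt{u_j}$. The inequality $\sqrt x\,y\le\max\{x,y\}^{3/2}$ gives $\sqrt{u_l(s)}\,\omega(s)\le\sqrt{u_j(s)}$. So for every $l\in G_b$,

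$$|(\ln u_l(s))'|\le2\gamma|g_j|\sqrt{u_j(s)}\le2/15.$$

It follows that $u_l(s)\le e^{2/15}u_l$.

The envelope theorem gives $F_b'=u_j(s)g_j$. By (12), $\eta|F_b'|\le e^{2/15}/16\le1/12$. This holds in every group, so $v_b(s)\le e^{1/6}v_b$. Therefore $p(s)\le e^{3/10}p\le\sqrt2\,p$, which is the first claim.

Next, (13) gives $-F_b''\le2\gamma u_j(s)^{3/2}g_j^2$. Since $\Phi'=\sum_bv_b(s)F_b'$, we have $\Phi'(0)=\langle p,g\rangle$ and

$$-\Phi''\le\sum_bv_b(s)\big(\eta(F_b')^2-F_b''\big)\le\eta\sum_jp_j(s)\Big(u_j(s)+2\sqrt{u_j(s)/k}\Big)g_j^2.$$

By (12) and the bounds above, the right side is at most $4\sqrt2\,e^{2/15}\eta\sum_jp_jq_jg_j^2\le8\eta\sum_jp_jq_jg_j^2$. Taylor's theorem yields (11). ∎

From now on, extend time beyond $T$ with identically zero losses. Write $L_{j,W}=\sum_{t\in W}\ell_{j,t}$. Let $\xi=0$ if A3 holds and $\lambda\le\alpha$, and let $\xi=\lambda/8$ otherwise.

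**Lemma 2.** *In a window $W$ of an ensemble cycle, the client's loss is at most*

$$\frac{L_{I,W}+L_{J,W}}2-\frac\lambda9(L_{I,W}-L_{J,W})^2+\xi\,|W\cap[T]|.$$

*Proof.* Let $w_t$ be the weight of $I$ at step $t\le T$. The loss at that step is at most

$$-\frac1\lambda\ln\big(w_te^{-\lambda\ell_{I,t}}+(1-w_t)e^{-\lambda\ell_{J,t}}\big)+\xi.$$

When $\xi=\lambda/8$, this follows from convexity and Hoeffding's lemma. When $\xi=0$, it follows from concavity of $e^{-\lambda\mathcal L(\cdot,y_t)}$. Over the window, the logarithms telescope to

$$-\frac1\lambda\ln\frac{e^{-\lambda L_{I,W}}+e^{-\lambda L_{J,W}}}2=\frac{L_{I,W}+L_{J,W}}2-\frac1\lambda\ln\cosh x,$$

where $x=\lambda(L_{I,W}-L_{J,W})/2$. Since $\lambda\tau\le1$, we have $|x|\le1/2$. Thus $\ln\cosh x\ge\ln(1+x^2/2)\ge\frac{x^2/2}{1+x^2/2}\ge\frac49x^2$. ∎

**Notation for episodes.** Run $T$ episodes, which cover the horizon. Let episode $e$ start at cycle $s_e$ with weights $p^e$ and $q^e$. Let $\mathbb E_e$ condition on everything drawn up to the end of the previous test cycle, with no conditioning for $e=1$. This fixes $s_e$, $p^e$ and $q^e$.

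Under this conditioning, the anchor $I$, the partner $J$, the representatives, the integer $\nu$, and the shifts of cycles $s_e,s_e+1,\dots$ are independent. Both $I$ and $J$ have law $p^e$. By A2, the losses are fixed.

For a cycle $s$, let $L_s\in\mathbb R^D$ be the vector of total losses in it. Define

$$V_s(p)=\sum_{W\text{ in cycle }s}\ \sum_{j,l}p_jp_l(L_{j,W}-L_{l,W})^2\le r\tau^2.$$

Cycle $s_e+c$ belongs to episode $e$ with probability $\Pr(\nu+1\ge c)=a_c2^{-c-1}$. For $c\ge1$, it is an ensemble cycle of that episode with probability $\Pr(\nu\ge c+1)=2^{-c-1}$. Set

$$\bar L^e=\sum_{c\ge0}a_c2^{-c-1}L_{s_e+c},\qquad Q_e=\sum_{c\ge1}2^{-c-1}V_{s_e+c}(p^e).$$

Then $\bar L^e_j$ is the conditional expected loss of model $j$ during episode $e$.

**The client's loss.** Condition also on $\nu$. In a non-ensemble cycle $s$ of the episode, the client's expected loss is $\langle p^e,L_s\rangle$. In an ensemble cycle, Lemma 2 bounds it by $\langle p^e,L_s\rangle-\frac\lambda9V_s(p^e)$, plus $\xi$ for each step within the horizon. The initial cycle contributes at most $r\tau$ to the regret. Hence, for a best model $j^*$,

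$$R_T\le r\tau+\mathbb E\sum_e\big(\langle p^e,\bar L^e\rangle-\bar L^e_{j^*}\big)-\frac\lambda9\,\mathbb E\sum_eQ_e+\xi T.\tag{14}$$

**Moments of the estimates.** Let $g^e$ be the vector (4) of episode $e$, and put $Y_e=\sum_jp^e_jq^e_j(g^e_j)^2$. Model $j$ is tested in a given window of cycle $s_e+c$ with probability $2^{-c-1}q^e_j/r$, independently of $I$. These events are disjoint for different windows. Therefore

$$\mathbb E_e\,g^e_j=\sum_{c\ge0}2^{-c-1}a_c\big((L_{s_e+c})_j-\langle p^e,L_{s_e+c}\rangle\big)=\bar L^e_j-\langle p^e,\bar L^e\rangle,\tag{15}$$

$$\mathbb E_eY_e=r\sum_{c\ge0}2^{-c-1}a_c^2\,V_{s_e+c}(p^e)=2rV_{s_e}(p^e)+16rQ_e.\tag{16}$$

Moreover, $\eta q^e_j|g^e_j|\le4\eta r\tau\le1/288$, so Lemma 1 applies to every update. Sum (11) over episodes, apply (10), and take expectations using (15). This gives

$$\mathbb E\sum_e\big(\langle p^e,\bar L^e\rangle-\bar L^e_{j^*}\big)\le\frac H\eta+4\eta\,\mathbb E\sum_eY_e.\tag{17}$$

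**The first cycle of an episode.** Cycle $0$ is never an ensemble cycle, so the term $V_{s_e}(p^e)$ in (16) is charged to the preceding episode. Lemma 1 gives $p^{e+1}\le\sqrt2\,p^e$ on every run. Hence $V_s(p^{e+1})\le2V_s(p^e)$ for all $s$. Since $s_{e+1}=s_e+\nu+2$,

$$\mathbb E_eV_{s_{e+1}}(p^{e+1})\le2\sum_{c\ge2}2^{-c+1}V_{s_e+c}(p^e)\le8Q_e.$$

For the first episode, use $V_{s_1}(p^1)\le r\tau^2$. Summing (16) then yields

$$\mathbb E\sum_eY_e\le2r^2\tau^2+32r\,\mathbb E\sum_eQ_e.\tag{18}$$

**Combining the bounds.** Substitute (17) and (18) into (14). Because $128\eta r=\lambda/9$, the terms in $Q_e$ cancel, leaving

$$R_T\le r\tau+8\eta r^2\tau^2+\frac{1152\,rH}\lambda+\xi T.$$

The first two terms sum to at most $2r\tau\le rH/\lambda$, since $\lambda\tau\le1$ and $H\ge2$. Finally, $mr\le D$ implies $k\le2D/(mr)$. Thus $rH\le4D/m+r\ln D\le8D/M+r\ln D$, which proves (5). ∎

## C Proof of Theorem 3

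Both tunings below have $r\le D/(M\ln D)$. Hence $mr\le D$ and $8D/M+r\ln D\le9D/M$.

Under A1 and A2, take $\lambda=\min\{1/\tau,\sqrt{D/(MT)}\}$. Theorem 2 gives $R_T=O(\sqrt{DT/M}+D\tau/M)$. Under A1–A3, take $\lambda=\min\{1/\tau,\alpha\}$, which gives $R_T=O(D/(\alpha M)+D\tau/M)$. It remains to meet the constraints on $B$ and $S$ with $D\tau/M=O(\Lambda)$.

**On demand.** Take $r=1$, $C=\lfloor\min\{B/M,S/D\}\rfloor$ and $\tau=\lceil T/C\rceil$. Then $1\le C\le T$, and at most $C$ cycles meet the horizon. There are at most $mC\le B$ downloads, and the timetable has size at most $DC\le S$. Furthermore,

$$\frac{D\tau}M\le\frac{2DT}{MC}\le4\Big(\frac{DT}B+\frac{D^2T}{MS}\Big).$$

**By broadcast.** Take $C=\lfloor B/D\rfloor$, $r=\lfloor\min\{S/B,D/(M\ln D)\}\rfloor$ and $\tau=\lceil T/(Cr)\rceil$. Then $1\le Cr\le S/D\le T$, and at most $C$ cycles meet the horizon. There are at most $DC\le B$ transmissions, and the timetable has size at most $DCr\le S$. Furthermore,

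$$\frac{D\tau}M\le\frac{2DT}{MCr}\le\frac{8D^2T}{MB}\Big(\frac BS+\frac{M\ln D}D\Big)=8\Big(\frac{D^2T}{MS}+\frac{DT\ln D}B\Big).$$

If $S=B$, then $r=1$ and the server uses no randomness. ∎

**The rate with download costs.** For the upper bound, use the on-demand scheme with $S=DT$ and $B=\lceil\sqrt{DT/(\beta+1/M)}\rceil$. This $B$ lies in $[D,DT]$ when $T\ge(\beta+1)D$. Both the regret and the cost $\beta B$ are then $O(\sqrt{(\beta+1/M)DT})$.

For the lower bound, use the absolute loss and let $B_0$ be a scheme's expected number of downloads in the null instance. Its average regret there is nonnegative, so regret plus cost is at least $\beta B_0$. By (9), some planted instance forces regret $\Omega(\min\{T,DT/B_0\})$. The larger of these is $\Omega(\sqrt{\beta DT})$. The statistical term in Appendix A supplies $\Omega(\sqrt{DT/M})$.

## D Proof of Theorem 4

In [1], the federated and local iterates depend on the data streams but not on model selection. The outputs (7) therefore satisfy A2.

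The protocol of Section 3.1 can be implemented for these outputs. A transmission of model $j$ before time $t_j$ carries only its index. A slot assigned to $j$ points to the current federated model, which the client already receives. If the slot is still assigned to $j$ at time $t_j$, the client copies $\theta_{t_j}$ into it.

Take $S=DT$ and $B=\lceil\sqrt{DMT}\ln D\rceil$. The conditions $T\ge D/M\ge\ln D$ imply $D\le B\le DT$. The broadcast case of Theorem 3 bounds the regret against every predictor in (7) by

$$O\Big(\sqrt{DT/M}+\frac{DT\ln D}B+\frac DM\Big)=O\big(\sqrt{DT/M}\big).$$

For convex losses in $[0,1]$, exponential weights over three predictors with rate $\sqrt{8\ln3/T}$ has regret at most $\sqrt{(T/2)\ln3}$ against each of them, on every sequence [17, Theorem 2.2]. This is $O(\sqrt{DT/M})$, and adding it proves the first claim.

Finally, predictor $j$ in (7) differs from $f(\cdot;\theta_{t_j})$ on at most $U$ steps. Each such step changes the loss by at most $1$, which proves the second claim. ∎
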